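# Stacking Energy Shields: Two Compose, Three Oscillate, and $k$ Lose a Factor $k^{k/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy shield keeps the decisions for two groups level by intervening more often as their acceptance rates drift apart. A system with several protected attributes can install one such shield per attribute and run them in sequence. We ask whether the shields then keep their guarantees. All of them aim at parity, so their goals are compatible, and every equilibrium of the stack is fair. The dynamics can nevertheless fail, and we determine when and by how much.

For **liveness**, any two shields converge almost surely, but three identical shields on disjoint groups can almost surely fail to converge. For **safety**, two shields keep their tolerance $\varepsilon$. For $k$ shields on balanced attributes, the worst recurring disparity is $k^{(1/2+o(1))k}\,\varepsilon$. The upper bound holds for all correlations among the attributes and for decision makers that change arbitrarily over time. The matching lower bound uses a fixed decision maker, so the unfair episodes are produced by the shields themselves.

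## 1 Introduction

Cano, Henzinger and Kueffner [1] introduced *energy shields* to enforce fairness during deployment. Such a shield watches the difference between the acceptance rates of two groups. When a decision would push this difference away from a pivot, the shield flips it with a probability given by a bowl-shaped energy function. The resulting guarantees concern one protected attribute. Most applications have several.

**Example 1.** A lender must keep acceptance rates level with respect to sex, age and disability, and obtains one energy shield for each attribute. Every proposed decision passes through the three shields in turn. All three read their fairness values from the ledger of released decisions. We call this arrangement a *stack*.

**Reasons to expect composition.** Each shield is a negative feedback loop that sees the effects of the others. If all pivots are at parity, a decision rule that ignores the applicant satisfies every shield. We will also see that each shield meets its own tolerance at every equilibrium of the stack.

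**Reasons to doubt it.** A shield that helps one group also discards decisions that were helping other groups. The shields protecting those groups respond, and their response can hurt the first group by more than it was helped.

**Example 2.** Four communities make up 10%, 10%, 70% and 10% of the applicants. A classifier accepts their members with probabilities $0.8$, $0.8$, $0.1$ and $0.9$. Each of the first three communities gets a shield that compares it with everyone else. There is one energy function for which every pair of these shields converges, while the three together almost surely do not.

**Contributions.** We settle the composition question for both guarantees studied in [1].

- **Safety composes at a loss that depends only on $k$ and the group sizes** (Theorem 4). This holds even if attributes are almost, or exactly, linearly dependent.
- **The loss is $k^{(1/2+o(1))k}$** (Theorem 5 and Corollary 6). We build a stack that turns a fixed decision maker into an oscillator of this relative amplitude.
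- **Two shields compose without loss, and liveness fails from three on** (Theorems 7 and 8).

The main text gives the statements and the ideas. Appendix A contains the proofs.

## 2 Related Work

The closest work is [1], which proves convergence and tail bounds for a single shield and leaves multiple groups open. The earlier fairness shields of [2] also treat two groups. That paper shows that fairness on consecutive time windows need not carry over to their concatenation, which is a different kind of composition from ours. Dwork and Ilvento [3] study the composition of static fair classifiers. Kearns et al. [4] show that parity for each attribute need not give parity on intersections. In our examples it is the attributes themselves that lose parity. Pinisetty and Tripakis [5] study serial and parallel composition of runtime enforcers for regular properties.

Several constraints can also be handled by one joint controller, as in covariate-adaptive randomization [6] or in fair online learning by approachability [7]. Those results do not cover independently designed controllers that overwrite one another. We know of no earlier safety or convergence result for stacks of fairness shields.

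Our proofs use the ODE method of stochastic approximation [8], as does [1], and Pemantle's nonconvergence theorem [9]. The upper bound is similar in spirit to Meshulam's theorem that iterated projections onto finitely many affine subspaces stay bounded [10]. It uses the classical fact that a weighted least-squares solution is an average of solutions of square subsystems [11]. The lower bound combines the ill-conditioned sign matrices of Alon and Vu [12] with a relaxation oscillator of van der Pol's type [13].

## 3 Setting

**Decision process.** Individuals have types $\omega_1,\omega_2,\dots$, drawn independently from a distribution $\pi$ with full support on a finite set $\Omega$. Expectations and covariances of functions on $\Omega$ refer to $\pi$. There are $k$ attributes $a_i:\Omega\to\{0,1\}$, with $r_i=\mathbb E a_i\in(0,1)$ and $v_i=r_i(1-r_i)$. An attribute is *balanced* if $r_i=1/2$.

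At time $t$ the decision maker proposes acceptance with probability $p_t(\omega_t)$. The function $p_t:\Omega\to[0,1]$ may depend on the past. The decision maker is *fixed* if $p_t=p$ for all $t$. The released decision is $Z_t\in\{0,1\}$.

**Fairness.** The fairness value $M_{i,t}$ is the released acceptance rate of the group $a_i=1$ minus that of the group $a_i=0$, up to time $t$. It is $0$ until both groups have appeared. For a function $y$ on $\Omega$, put
$$\Delta_i(y)=\mathbb E[y\mid a_i=1]-\mathbb E[y\mid a_i=0]=\operatorname{Cov}(y,a_i)/v_i .$$
We write $M_t$ and $\Delta(y)$ for the corresponding vectors.

**Energy shields.** We use the two-group shields of [1] with pivot $0$. An energy function $\zeta_i:\mathbb R\to[0,1]$ is continuously differentiable, non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, with $\zeta_i(0)=\zeta_i'(0)=0$. It has *tolerance* $\varepsilon_i\in(0,1)$ if $\zeta_i(x)=1$ whenever $|x|\ge\varepsilon_i$. All our shields have a tolerance.

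Shield $i$ favors the decision $a_i(\omega_t)$ if $M_{i,t-1}\le0$, and $1-a_i(\omega_t)$ otherwise. It flips the other decision with probability $\zeta_i(M_{i,t-1})$. We call it *saturated* when this probability is $1$.

**Stacks.** The proposed decision passes through shields $1,\dots,k$ in this order, and they randomize independently. The output of shield $k$ is $Z_t$.

**Problem definition.** For liveness, we ask whether $M_t$ converges. For safety, we ask for an almost sure bound on $\limsup_t|M_{i,t}|$. Such a bound implies that any larger running target is met with probability $1-\delta$ after some burn-in. Conversely, if the $\limsup$ exceeds a running target with positive probability, then no burn-in suffices for small $\delta$.

A single shield guarantees $\limsup_t|M_{1,t}|\le\varepsilon_1$. Let $K(k)$ be the least constant such that
$$\limsup_{t\to\infty}\max_i|M_{i,t}|\le K(k)\,\varepsilon\quad\text{almost surely}$$
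for every $\varepsilon$, every population with balanced attributes, every decision maker, and every stack of at most $k$ shields of tolerance $\varepsilon$.

## 4 Stacked Energy Shields

Flipping the unfavored decision with probability $\zeta_i$ is the same as *overwriting* the incoming decision by the favored one with probability $\zeta_i$. A stack is therefore described by which shield overwrites last.

**Claim 1 (Stacked decision process).** *Let $m=M_{t-1}$ and $\zeta_i=\zeta_i(m_i)$, and put*
$$w_0=\prod_{j}(1-\zeta_j),\qquad w_i=\zeta_i\prod_{j>i}(1-\zeta_j),\qquad u_i=-\operatorname{sign}(m_i)\,w_i .$$
*Then $\sum_{i=0}^k w_i=1$. Given the past, type $\omega$ is accepted at time $t$ with probability $y_t(\omega)$, where*
$$y_t=w_0\,p_t+\sum_{i=1}^k u_i\,a_i+\text{const}.\tag{1}$$

For a fixed decision maker, $\Delta(y_t)$ is a function $F(m)$ of $m$ alone. In the logarithmic time $\tau=\log t$, the fairness values follow
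$$\dot m=F(m)-m.\tag{2}$$

Let $\bar y_t=\frac1t\sum_{s\le t}y_s$. Call a history of length $t_0$ *level* if $M_{t_0}=0$ and the empirical frequency of each attribute is within $t_0^{-1/3}$ of $r_i$.

**Lemma 2 (Averaging).**

(a) *For every decision maker, $M_t-\Delta(\bar y_t)\to0$ almost surely.*

(b) *For a fixed decision maker, almost surely any limit of $M_t$ is a fixpoint of $F$. If (2) has a globally asymptotically stable fixpoint, then $M_t$ converges to it almost surely.*

(c) *Fix the decision maker. Let $\mathcal O$ and $\mathcal U$ be open sets, with $\mathcal U$ bounded and $0\in\overline{\mathcal U}$. Suppose that every solution of (2) starting in $\overline{\mathcal U}$ visits $\mathcal O$ and later visits $\mathcal U$. Then, given a level history of length $t_0$, the process $M_t$ visits both sets infinitely often with probability tending to $1$ as $t_0\to\infty$.*

The next lemma shows that an analysis of equilibria cannot detect any failure of composition.

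**Lemma 3 (Fixpoints are fair).** *At a fixpoint $m$ of $F$, no shield is saturated. In particular, $|m_i|<\varepsilon_i$ for all $i$.*

## 5 Short-term: Safety Guarantees

### 5.1 Upper Bounds

Let $D_k$ be the largest absolute determinant of a $0/1$ matrix of order at most $k$. Hadamard's bound gives $D_k\le 2^{-k}(k+1)^{(k+1)/2}$.

**Theorem 4.** *For every population, stack and decision maker, almost surely*
$$\limsup_{t\to\infty}|M_{i,t}|\le\varepsilon_i+\frac{\Lambda_i}{4v_i}\max_{j>i}\varepsilon_j\qquad(1\le i\le k),$$
*where $\Lambda_i\le 2k^2D_k$ depends only on the joint law of $a_i,\dots,a_k$. If $a_i$ is uncorrelated with all later attributes, and in particular if $i=k$, the second term is zero.*

**Proof intuition.** Regress each attribute on the later ones. Later shields cannot move the disparity along the residual. If this residual disparity is large, then either its own shield is saturated and pushes it back, or a later shield is saturated and blocks every push. So all residual disparities are bounded.

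Converting them back into fairness values seems to multiply two sets of regression coefficients. However, each product is the difference of two regression vectors, so the determinant bound is paid only once.

### 5.2 Lower Bounds

**Theorem 5.** *There are numbers $L_k=k^{(1/2-o(1))k}$ with the following property. For every large $k$ there are a population with at most $k$ balanced attributes and a fixed decision maker such that, for every small enough $\varepsilon$, some stack of shields of tolerance $\varepsilon$ satisfies*
$$\liminf_{t\to\infty}M_{1,t}\le-L_k\,\varepsilon\qquad\text{and}\qquad\limsup_{t\to\infty}M_{1,t}\ge-\varepsilon$$
*with positive probability. Given a level history of length $t_0$, this probability tends to $1$ as $t_0\to\infty$.*

**Proof intuition.** Shields $3,\dots,k$ are very strict and hold their fairness values near zero. We call them *holders*. They leave two free directions. In one of these, attribute $2$ has a tiny component $b$, while attribute $1$ has a component of constant size.

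The decision maker slowly builds up a bias of order $\varepsilon/b$ in this direction. Shield $2$ sees a disparity of order $\varepsilon$ and pushes against it. Meanwhile, a bias in the other free direction keeps $M_1$ small.

Eventually $M_1$ turns negative and shield $1$ intervenes. This removes the decisions that were balancing shield $2$. The stored bias collapses and takes $M_1$ down by order $\varepsilon/b$. The stack then recovers and the cycle repeats. The matrices of [12] give $1/b=k^{(1/2-o(1))k}$.

**Corollary 6.** *$K(k)=k^{(1/2+o(1))k}$. The same holds if only fixed decision makers are allowed.*

## 6 Long-term: Liveness Guarantees

**Theorem 7 (Two shields compose).** *Let $k=2$, with arbitrary attributes and energy functions.*

(a) *For every decision maker, $\limsup_t|M_{i,t}|\le\varepsilon_i$ almost surely for $i=1,2$.*

(b) *For every fixed decision maker, $F$ has exactly one fixpoint, and $M_t$ converges to it almost surely.*

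**Theorem 8 (Three shields do not).** *Take the population and decision maker of Example 2, with $a_i=\mathbf 1[\omega=i]$ for $i=1,2,3$. There is a function $\psi$ such that, for every small enough $\varepsilon$, the stack with $\zeta_1(x)=\zeta_2(x)=\zeta_3(x)=\psi(|x|/\varepsilon)$ has tolerance $\varepsilon$ and satisfies*
$$\mathbb P(M_t\text{ converges})=0 .$$

**Proof intuition.** Every shield damps its own coordinate, so (2) contracts volume. In the plane this excludes cycles. A determinant identity then excludes saddles.

In Example 2, the classifier treats communities $1$ and $2$ well, but the third shield pushes both below parity. An overwrite by shield $1$ rejects community $2$, and it helps community $1$ only slightly. The same is true with the roles exchanged. When both shields intervene more, both communities fall further, and the fixpoint is unstable.

## 7 Discussion

**Choosing tolerances.** Theorem 4 gives a design rule. If every later tolerance is at most $4v_i\varepsilon_i/\Lambda_i$, then attribute $i$ has asymptotic disparity at most $2\varepsilon_i$. The numbers $\Lambda_i$ come from linear regressions among the attributes and need no knowledge of the decision maker. The strictest shields should come last.

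**Scope.** The lower bound uses specially correlated attributes and small $\varepsilon$. It describes what a guarantee valid for all populations can promise, and typical populations may behave much better. From the empty history we prove it with positive probability only. We do not quantify the burn-in in Theorem 4, and we treat only pivots at parity.

## 8 Conclusion

Energy shields compose in pairs. From three shields on, convergence can fail. Safety survives for any number of shields, at a worst-case loss of $k^{(1/2+o(1))k}$ that no equilibrium reveals. It remains open whether every stack can be made to converge by reordering its shields.

## A Detailed Proofs

### A.1 The stacked process

**Proof of Claim 1.** With probability $w_0$ no shield overwrites. With probability $w_i$ the last shield to overwrite is $i$, and the released decision is $a_i$ or $1-a_i$ according to the sign of $m_i$. ∎

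We record the derivative of $F$. Let $y^{(i-1)}$ be the acceptance function entering shield $i$, so that $y^{(0)}=p$. For $m_i\le0$,
$$\frac{\partial F}{\partial m_i}=\zeta_i'(m_i)\prod_{j>i}(1-\zeta_j)\;\Delta\big(a_i-y^{(i-1)}\big).\tag{3}$$
For $m_i>0$, replace $a_i$ by $1-a_i$. Since $\zeta_i'(0)=0$, the map $F$ is $C^1$. It is also Lipschitz and takes values in $[-1,1]^k$. Because $|\Delta_i(y^{(i-1)})|\le1$, we have $\partial F_i/\partial m_i\le0$.

**Proof of Lemma 2.** (a) The bounded variable $Z_s(a_i(\omega_s)-r_i)/v_i$ has conditional mean $\Delta_i(y_s)$. By the martingale strong law, its average over $s\le t$ is $\Delta_i(\bar y_t)+o(1)$. The same average is $M_{i,t}+o(1)$, because the group frequencies converge.

(b) Put $m_t=\Delta(\bar y_t)$. It is the average of $F(M_0),\dots,F(M_{t-1})$, which gives the first assertion. Moreover,
$$m_t=m_{t-1}+\tfrac1t\big(F(M_{t-1})-m_{t-1}\big).$$
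This is a perturbed Euler scheme for (2). Suppose that $|M_t-m_t|\le\delta$ for all $t\ge t_0$. By Gronwall's inequality, on every later window of logarithmic length $T$, the sequence $m_t$ stays within $C_T(\delta+1/t_0)$ of the solution of (2) with the same starting point. A globally asymptotically stable point attracts $[-1,1]^k$ uniformly, so (a) gives the second assertion.

(c) Redefine $y_s=0$ for $s\le t_0$, so that $m_{t_0}=0$. The history is level, so the argument of (a) and Azuma's inequality give $\sup_{t\ge t_0}|M_t-m_t|\to0$ in probability as $t_0\to\infty$, uniformly over level histories.

By continuity and compactness, there are $r>0$ and $0<T_1\le T_2$ with the following property. Each solution from $\overline{\mathcal U}$ reaches a point whose $r$-ball lies in $\mathcal O$. Later, at a time in $[T_1,T_2]$, it reaches a point whose $r$-ball lies in $\mathcal U$. If $\delta$ and $1/t_0$ are small, the tracking estimate shows that $m_t$ and $M_t$ visit $\mathcal O$ and return to $\mathcal U$. This step can be repeated indefinitely. ∎

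**Proof of Lemma 3.** If a shield is saturated, then $w_0=0$ and $m=\sum_j u_j\Delta(a_j)$. Hence
$$\operatorname{Var}\Big(\sum_j u_ja_j\Big)=\sum_i v_iu_im_i\le0 .$$
So $\sum_j u_ja_j$ is constant and $m=0$. But no shield is saturated at $m=0$. ∎

### A.2 Safety: upper bounds

**Lemma 9.** *Let $x_t=\frac1t\sum_{s\le t}f_s$, with $(f_s)$ bounded. Suppose that, for all large $t$, $x_{t-1}>c$ implies $f_t\le c$. Then $\limsup_t x_t\le c$.*

*Proof.* If $x_t>c$ from some time on, then eventually $f_t\le c$, and the claim follows. Otherwise, each late excursion above $c$ starts at height $c+O(1/t)$ and is decreasing. ∎

**Lemma 10** (cf. [11]). *Let $f,f_1,\dots,f_n:\Omega\to\{0,1\}$, with $f_1,\dots,f_n$ linearly independent. The orthogonal projection of $f$ onto their span in $L^2(\pi)$ has all coefficients at most $D_n$ in absolute value.*

*Proof.* For an $n$-element set $S\subseteq\Omega$, let $d_S=\det(f_l(\omega))_{\omega\in S,\,l\le n}$ and $\pi_S=\prod_{\omega\in S}\pi(\omega)$. Let $d_S^{(l)}$ be the same determinant with $f$ in place of $f_l$. By Cramer's rule and the Cauchy–Binet formula, the $l$-th coefficient is
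$$\sum_S\pi_S\,d_S\,d_S^{(l)}\Big/\sum_S\pi_S\,d_S^2 .$$
Now $|d_S^{(l)}|\le D_n$, and $|d_S|\le d_S^2$ because $d_S$ is an integer. ∎

**Proof of Theorem 4.** Let $H_j=\operatorname{span}(1,a_j,\dots,a_k)$, with $H_{k+1}$ the constants. Let $e_j$ be the component of $a_j$ orthogonal to $H_{j+1}$, and let $I=\{j:e_j\ne0\}$. The function $1$ and the $a_l$ with $l\in I$, $l\ge j$, form a basis of $H_j$. For $j\in I$ write
$$e_j=a_j-\sum_{l\in I,\ l>j}\beta_{jl}\,a_l-\text{const},\qquad n_{j,t}=\mathbb E[\bar y_t\,e_j].$$
By Lemma 2(a),
$$n_{j,t}=v_jM_{j,t}-\sum_l\beta_{jl}v_lM_{l,t}+o(1).\tag{4}$$

*Step 1: residual disparities.* We claim that
$$\limsup_t|n_{j,t}|\le B_j:=v_j\varepsilon_j+\sum_l|\beta_{jl}|\,v_l\varepsilon_l .\tag{5}$$
Fix $\delta>0$, and suppose that $n_{j,t-1}>B_j+\delta$ with $t$ large.

- If some shield $l>j$ is saturated at step $t$, then $y_t\in H_{j+1}$ by (1). Thus $\mathbb E[y_te_j]=0$.
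- Otherwise $|M_{l,t-1}|<\varepsilon_l$ for all $l>j$, and (4) gives $M_{j,t-1}>\varepsilon_j$. Shield $j$ is then saturated, so $y_t\in-w_ja_j+H_{j+1}$. Thus $\mathbb E[y_te_j]=-w_j\mathbb E e_j^2\le0$.

Lemma 9 gives $\limsup_t n_{j,t}\le B_j+\delta$. The other sign is symmetric, which proves (5).

*Step 2: fairness values.* Fix $i$ and expand $a_i=r_i+\sum_{j\in I,\,j\ge i}\gamma_je_j$. Here $\gamma_i=1$ if $i\in I$. By Lemma 2(a) and (5),
$$v_i\limsup_t|M_{i,t}|\le\sum_{j\in I,\ j\ge i}|\gamma_j|B_j .$$

For $j>i$, let $c^{(j)}$ be the coefficient vector of the projection of $a_i$ onto $H_j$ in the above basis, with the constant omitted. The projections onto $H_j$ and $H_{j+1}$ differ by $\gamma_je_j$. So, for $j\in I$ with $j>i$,
$$|\gamma_j|\Big(1+\sum_l|\beta_{jl}|\Big)=\|c^{(j)}-c^{(j+1)}\|_1 .$$
If $i\in I$, then also $(\beta_{il})_l=c^{(i+1)}$. Since $v_l\le1/4$, the stated bound holds with
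$$\Lambda_i=\|c^{(i+1)}\|_1+\sum_{j=i+1}^k\|c^{(j)}-c^{(j+1)}\|_1 .$$
Lemma 10 gives $\|c^{(j)}\|_1\le kD_k$, so $\Lambda_i\le2k^2D_k$. If $a_i$ is uncorrelated with the later attributes, every $c^{(j)}$ vanishes. ∎

### A.3 Safety: lower bounds

We first analyze a planar oscillator and then realize it in a stack. Put
$$\alpha=0.33,\quad\rho=0.0199,\quad\bar p=0.9,\quad\gamma=\rho/40,\quad\theta_-=\alpha+\rho/\alpha,\quad\theta_+=\bar p-\gamma/\alpha .$$
Then $\alpha<\theta_-<0.391$ and $0.89<\theta_+<\bar p$.

Fix a $C^1$ function $\phi$ that equals $1$ on $(-\infty,-1]$, equals $-1$ on $[1,\infty)$, decreases strictly in between, and has $\phi(0)=\phi'(0)=0$. With $\phi=\phi(z)$, define
$$A(z)=(1-|\phi|)\,\bar p+\phi\,\alpha,\qquad G(z)=\alpha\big((1-|\phi|)\,\theta_++\phi\,\theta_-\big),\qquad\theta(x)=4x|x| .$$
For $b>0$, consider the system
$$\mu'=A(z)-\theta(b\mu),\qquad z'=G(z)-\alpha\,\theta(b\mu),\tag{6}$$
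and the set $U=\{(\mu,z):0<z<1,\ |\theta(b\mu)|<0.95\}$.

**Lemma 11.** *If $b$ is below an absolute constant, every solution of (6) starting in $\overline U$ keeps $|\theta(b\mu)|\le0.95$, reaches $z<-1/(70b)$, and later enters $U$.*

*Proof.* Write $\theta$ for $\theta(b\mu)$. Since $|A|\le0.9$, the strip $|\theta|\le0.95$ is forward invariant. Inside it, $\theta$ changes at rate at most $8b$.

*Step 1: charging.* We have
$$(z-\alpha\mu)'=-(1-|\phi|)\gamma+\phi\rho .$$
Choose $z_0\in(-1,0)$ so close to $0$ that $A>\theta_+$ on $[z_0,0]$ and this derivative is below a negative constant on $[z_0,\infty)$.

The solution starts in $\Gamma=\{z\ge0\}\cup\{z_0\le z\le0,\ \theta\ge\theta_+\}$. It must leave $\Gamma$, because $z-\alpha\mu$ is bounded below on the part of $\Gamma$ inside the strip. On $\{z=0,\ \theta<\theta_+\}$ we have $z'>0$. On $\{z_0\le z\le0,\ \theta=\theta_+\}$ we have $\mu'>0$. So the solution reaches $z=z_0$ with $\theta\ge\theta_+$.

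*Step 2: triggering.* Let $c_0=\theta_+-G(z_0)/\alpha>0$. For $z\in[-1,z_0]$ we have $z'\le-\alpha c_0/2$ as long as $\theta\ge\theta_+-c_0/2$. The crossing takes time at most $2/(\alpha c_0)$, during which $\theta$ changes by $O(b)$. For small $b$, the solution therefore reaches $z=-1$ with $\theta\ge3/4$.

*Step 3: collapse.* While $z\le-1$, we have $\mu'=\alpha-\theta$ and $z'=\alpha(\theta_--\theta)$. So $\theta$ decreases toward $\alpha$. With $x=b\mu$,
$$\frac{d(bz)}{dx}=\frac{\alpha(\theta-\theta_-)}{\theta-\alpha}.\tag{7}$$
This exceeds $1/5$ when $\theta\ge1/2$. As $\theta$ falls from $3/4$ to $1/2$, the variable $x$ falls by $(\sqrt3-\sqrt2)/4>0.079$. Hence $z$ drops below $-1/(70b)$.

*Step 4: recovery.* As $\theta$ approaches $\alpha$, the derivative $z'$ approaches $\rho>0$. So $z$ returns to $-1$. The integral of (7) over the excursion is zero, and its positive part exceeds $1/70$. The integrand is continuous at $\theta=\theta_-$. It follows that $\theta\le\theta_--c_1$ at the return time, for an absolute constant $c_1>0$.

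On $[-1,0]$ we have $G\ge\alpha\theta_-$, so $z'\ge\alpha c_1/2$ as long as $\theta\le\theta_--c_1/2$. As in Step 2, for small $b$ the solution crosses $z=0$ and enters $U$. ∎

**Proof of Theorem 5.**

*Step 1: the population.* Alon and Vu [12] proved that there are invertible $n\times n$ matrices with entries $\pm1$ whose inverse has an entry of absolute value $n^{(1/2-o(1))n}$. Take such a matrix $B$ with $n=k-6$. Let $h$ be the column of $B^{-1}$ containing that entry, say column $j$, and put $b=1/\|h\|_1$.

Draw an index $J$ with $\mathbb P(J=l)=b|h_l|$, and define $f_i=B_{iJ}\operatorname{sign}(h_J)$. Then $\mathbb Ef_j=b$, and $\mathbb Ef_i=0$ for $i\ne j$. Since $B$ is invertible, the $f_i$ span all functions of $J$. Taking expectations shows that $f_j-b$ lies in the span of the $f_i$ with $i\ne j$.

Independently, roll a fair die. Let $s^\circ$ be $+1$ on four faces and $-1$ on the other two. The functions that are $+1$ on three faces and $-1$ on three faces span the five-dimensional space of mean-zero functions of the die. Finally, draw an independent sign $\xi$ with $\mathbb E\xi=0.99$.

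Define the following $\pm1$ functions:

- $s_1=s^\circ\xi$ and $s_2=f_j$;
- the *holders* $s_3,s_4,\dots$, consisting of a basis chosen from $\{f_i:i\ne j\}$ and a basis chosen from the mean-zero $\pm1$ functions of the die.

There are at most $n+6=k$ functions in total. The holders are linearly independent and have mean zero. Let $H$ be their span, and put $g=s^\circ(\xi-0.99)$. Then $\mathbb Eg^2=\rho$, and $g$ is orthogonal to $1$, to $s_2$ and to $H$. Moreover,
$$s_1\in\alpha+g+H,\qquad s_2\in b+H.\tag{8}$$

A type consists of $J$, the die, $\xi$, and one more independent uniform sign $\sigma$. The attributes $a_i=(1+\sigma s_i)/2$ are balanced. The decision maker accepts with probability $(1+\sigma\tilde p)/2\in(0,1)$, where $\tilde p=\bar p-g/40$. Note that $\mathbb E\tilde p=\bar p$ and $\mathbb E[\tilde pg]=-\gamma$.

By Claim 1, the stack accepts with probability $(1+\sigma\tilde y)/2$, where
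$$\tilde y=w_0\tilde p+\sum_iu_is_i,\qquad F_i(m)=\mathbb E[\tilde y\,s_i].$$
From now on, constants may depend on the population but not on the tolerances.

*Step 2: the shields.* Let $\zeta_1(x)=|\phi(x/\varepsilon)|$. For $|x|\le1/2$ let
$$\zeta_2(\varepsilon x)=\frac{4x^2}{b+4x^2},$$
and extend $\zeta_2$ to an energy function of tolerance $\varepsilon$. Put $\eta=\varepsilon^2$. Give each holder an energy function of tolerance $\eta$ that vanishes on $[-\eta/2,\eta/2]$. All these shields have tolerance $\varepsilon$.

*Step 3: the holders stay near zero and let decisions through.* Let $m_H$ and $u_H$ collect the holder coordinates, and let $C$ be the Gram matrix of the holders. Put $W=\prod_{l\ge3}(1-\zeta_l)$. Along (2),
$$\dot m_H=-m_H+Wd+Cu_H,$$
where $d=d(m)$ has entries in $[-1,1]$. For $V=m_H^\top C^{-1}m_H$, this gives
$$\dot V=-2V+2W\,d^\top C^{-1}m_H-2\sum_{l\ge3}w_l|m_l| .\tag{9}$$

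Let $V_0=O(\eta^2)$ be the maximum of $V$ on the cube $\|m_H\|_\infty\le\eta$. If $V>V_0$, some holder is saturated, so $W=0$ and $\dot V<0$. A solution starting with $V\le2V_0$ therefore has $V<2V_0$ and $m_H=O(\eta)$ at all positive times.

We also have $\sum_{l\ge3}w_l=1-W$, and $w_l>0$ requires $|m_l|>\eta/2$. So (9) gives $\dot V\le O(\eta)\,W-\eta(1-W)$. Integrating, and using $V\ge0$, yields a constant $c>0$ with
$$\int_0^\tau W\ge c\tau-O(\eta).\tag{10}$$

*Step 4: reduction to the plane.* By (8), there are linear forms $\ell_1,\ell_2$ such that, for every function $f$,
$$\mathbb E[fs_1]=\mathbb E[f(\alpha+g)]+\ell_1\big((\mathbb E[fs_l])_{l\ge3}\big),\qquad\mathbb E[fs_2]=b\,\mathbb Ef+\ell_2\big((\mathbb E[fs_l])_{l\ge3}\big).$$
Introduce coordinates $q=(\mu,z)$ by
$$m_1=\varepsilon z+\ell_1(m_H),\qquad m_2=\varepsilon b\mu+\ell_2(m_H).$$
Then (2) gives $\varepsilon\dot\mu=-\varepsilon\mu+\mathbb E\tilde y$ and $\varepsilon\dot z=-\varepsilon z+\mathbb E[\tilde y(\alpha+g)]$.

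The holders contribute nothing to these two expectations. For $|m_2|\le\varepsilon/2$ we have $b\zeta_2/(1-\zeta_2)=|\theta(m_2/\varepsilon)|$. Therefore
$$\mathbb E\tilde y=W(1-\zeta_2)\big[A(m_1/\varepsilon)-\theta(m_2/\varepsilon)\big],$$
$$\mathbb E[\tilde y(\alpha+g)]=W(1-\zeta_2)\big[G(m_1/\varepsilon)-\alpha\,\theta(m_2/\varepsilon)\big].$$
Let $\Phi$ be the vector field of (6), and define the clock $S(\tau)=\varepsilon^{-1}\int_0^\tau W(1-\zeta_2)$. Since $m_H/\varepsilon=O(\varepsilon)$, we obtain
$$\dot q=-q+\dot S\,\big(\Phi(q)+O(\varepsilon)\big)\qquad\text{while }|m_2|\le\varepsilon/2.\tag{11}$$

By Lemma 11 and compactness, there are $T$ and $r\in(0,10^{-3})$ with the following property. Within time $T$, each planar solution $q^\circ$ from $\overline U$ reaches $z<-1/(70b)$, and later reaches a point whose $r$-ball lies in $U$.

Put $\mathcal U=\{m:q\in U,\ V<2V_0\}$. Take a solution of (2) from $\overline{\mathcal U}$, and let $q^\circ$ start at $q(0)$. Consider the maximal time interval on which $S\le T$ and $|q-q^\circ(S)|\le r$. On this interval $|b\mu|\le0.49$. For small $\varepsilon$, it follows that $|m_2|\le\varepsilon/2$ and $1-\zeta_2\ge b/2$.

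By (10), the interval has length $O(\varepsilon)$. Hence the term $-q$ in (11) contributes $O(\varepsilon)$ in total. Gronwall's inequality with respect to $dS$ gives $|q-q^\circ(S)|=O(\varepsilon)$, which is less than $r$ for small $\varepsilon$. So the interval ends with $S=T$. Consequently, the solution visits
$$\mathcal O=\{m:m_1<-\varepsilon/(100b)\}$$
and later visits $\mathcal U$.

*Step 5: the stochastic process.* We have $0\in\overline{\mathcal U}$, and $m_1\ge-\varepsilon$ on $\mathcal U$ for small $\varepsilon$. Lemma 2(c) proves the statement for level histories, with $L_k=1/(100b)=k^{(1/2-o(1))k}$.

Level histories of every large length have positive probability. Indeed, take a type sequence with typical frequencies and let every proposed decision be a rejection. Then $M$ stays at $0$ and no shield intervenes. ∎

**Proof of Corollary 6.** Theorem 4 with $v_i=1/4$ gives $K(k)\le1+2k^2D_k$. Theorem 5 gives $K(k)\ge L_k$ with a fixed decision maker. ∎

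### A.4 Liveness

**Proof of Theorem 7.** (a) Let $x_+$ be the least positive number with $\zeta_2(x_+)=1/2$. If $M_{2,t-1}\ge x_+$, then
$$\Delta_2(y_t)\le(1-\zeta_2)-\zeta_2\le0 .$$
Lemmas 2(a) and 9 give $\limsup_tM_{2,t}\le x_+<\varepsilon_2$. The negative side is handled in the same way. This proves the claim for $i=2$, and also shows that $\limsup_t\zeta_2(M_{2,t})\le1/2$.

If $M_{1,t-1}\ge\varepsilon_1$, then shield $1$ is saturated and
$$\Delta_1(y_t)\le-(1-\zeta_2)+\zeta_2\le o(1).$$
The same two lemmas give $\limsup_tM_{1,t}\le\varepsilon_1$. The negative side is again symmetric.

(b) Let $m$ be a fixpoint. Replacing attributes by their complements if necessary, assume $m_1,m_2\le0$. Put
$$d=\Delta(p),\qquad R_1=\Delta(a_1)=(1,\rho_2),\qquad R_2=\Delta(a_2)=(\rho_1,1),$$
where $|\rho_1|,|\rho_2|\le1$. Since $y^{(1)}-p=\zeta_1(a_1-p)$, formula (3) and one column operation give
$$\det DF(m)=\zeta_1'\zeta_2'\,(1-\zeta_2)\,\det[R_1-d,\ R_2-d],$$
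with $\zeta_1'\zeta_2'\ge0$. The fixpoint equation $m=w_0d+w_1R_1+w_2R_2$ yields
$$w_0\det[R_1-d,\ R_2-d]=\det[R_1-m,\ R_2-m]=1-\rho_1\rho_2-m_1(1-\rho_2)-m_2(1-\rho_1)\ge0 .$$
By Lemma 3, $w_0>0$. Hence $\det DF(m)\ge0$.

The diagonal of $DF$ is nonpositive everywhere. At a fixpoint, $DF-\mathrm{Id}$ therefore has trace at most $-2$ and determinant at least $1$. So every fixpoint is a hyperbolic sink and has index $1$. The field (2) points inward on the boundary of $[-2,2]^2$, so the indices sum to $1$. Thus there is exactly one fixpoint.

The divergence of (2) is at most $-2$, so Bendixson's criterion excludes periodic orbits. All solutions are bounded in forward time. By the Poincaré–Bendixson theorem, every limit set contains the sink, so every solution converges to it. Now apply Lemma 2(b). ∎

**Proof of Theorem 8.** Here $\pi=(0.1,0.1,0.7,0.1)$ and $p=(0.8,0.8,0.1,0.9)$. Let $\psi$ be smooth, with $\psi(0)=\psi'(0)=0$, with $\psi'>0$ on $(0,1)$, and with $\psi=1$ on $[1,\infty)$. Require slope $1$ at the points where $\psi=1/12$ and $\psi=1/11$. Require slope $\lambda$ at the point where $\psi=2/5$, for a small $\lambda>0$ chosen below.

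*Step 1: locating the fixpoints.* Consider any sequence of fixpoints as $\varepsilon\to0$. By Lemma 3, $\Delta(y)=m\to0$. So every subsequential limit of $y$ is constant on the four types.

In the limit, (1) forces $u_i=w_0(p(4)-p(i))$. Together with $w_0+\sum_i|u_i|=1$, this gives $w_0=1/2$ and $u=(0.05,0.05,0.4)$. Thus, uniformly over fixpoints,
$$(\zeta_1,\zeta_2,\zeta_3)\to(1/11,\ 1/12,\ 2/5),$$
and all $m_i$ are negative for small $\varepsilon$.

*Step 2: instability.* By (3), $\varepsilon\,DF(m)\to-N$, where the columns of $N$ are
$$\tfrac{11}{20}\,\Delta(a_1-p),\qquad\tfrac35\,\Delta(a_2-y^{(1)}),\qquad\lambda\,\Delta(a_3-y^{(2)}).$$
We have $\Delta_1(p)=\Delta_2(p)=8/15$ and $\Delta_1(a_2)=\Delta_2(a_1)=-1/9$. Also, $y^{(1)}-p$ is a multiple of $a_1-p$. So the leading $2\times2$ minor of $N$ is a positive multiple of
$$\det\begin{pmatrix}7/15&-29/45\\-29/45&7/15\end{pmatrix}=\frac{21^2-29^2}{45^2}<0 .$$
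At $\lambda=0$, the matrix $N$ therefore has a simple negative eigenvalue. Fix $\lambda>0$ small enough that this eigenvalue persists.

The matrix $N$ is also invertible. Indeed, its columns span the same space as the vectors
$$\Delta(a_i-p)=\Delta(a_i)+\sum_j\big(p(4)-p(j)\big)\Delta(a_j),\qquad i=1,2,3 .$$
These vectors are independent, because the $\Delta(a_i)$ are independent and $1+\sum_j(p(4)-p(j))=2\ne0$.

For small $\varepsilon$, it follows that $DF-\mathrm{Id}$ is invertible at every fixpoint and has an eigenvalue with positive real part. In particular, there are finitely many fixpoints.

*Step 3: nonconvergence.* We use Theorem 1 of [9] in the following form. Suppose that a process in a simplex satisfies
$$x_{t+1}=x_t+\frac{h(x_t)+\xi_{t+1}}{t+1},$$
where the $\xi_t$ are bounded martingale differences. Let $x^*$ be a zero of $h$ at which $Dh$ has an eigenvalue with positive real part. Suppose that, near $x^*$, the map $h$ is $C^2$ and $\mathbb E[(\xi_{t+1}\cdot e)^+\mid\text{past}]$ is bounded below by a positive constant for all unit tangent vectors $e$. Then $\mathbb P(x_t\to x^*)=0$.

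Let $x_t$ be the empirical distribution of $(\omega_s,Z_s)_{s\le t}$ on the eight possible pairs. It has the required form, with $h(x)$ equal to the law of the next pair minus $x$.

If $M_t$ converges, its limit is almost surely a fixpoint, by Lemma 2(b). The martingale strong law then shows that $x_t$ converges to the corresponding zero $x^*$ of $h$. Near $x^*$ the map $h$ is smooth. All eight pairs have probability bounded below there, because $w_0$ is close to $1/2$. So the noise condition holds.

The affine subspace on which the type marginal equals $\pi$ is invariant under $\dot x=h(x)$. On it, the fairness vector is a surjective affine function of $x$ and evolves by (2). Hence every eigenvalue of $DF-\mathrm{Id}$ is an eigenvalue of $Dh(x^*)$. Pemantle's theorem gives probability zero to convergence at each of the finitely many fixpoints. ∎
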